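# Sharp Bounds on the Damping Missed by Singular Perturbation Approximations of Passive Linear Quantum Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study passive linear quantum systems with $n$ slow modes, $r$ fast modes and a nonsingular fast block, which are Hurwitz for small values of the singular perturbation parameter $\epsilon$. For all $n,r\ge1$ we construct such a system, physically realizable, minimal and Hurwitz for every $\epsilon>0$, with a pole whose real part has exact order $\epsilon^{2nr}$. No larger exponent is possible. For perturbations of Hamiltonian form with a Hurwitz fast block, we find all possible lists of exponents. We also find the exact order of accuracy which guarantees that a physically realizable reduced model of such a system is minimal and Hurwitz.

## I. Introduction

Networks of cavities, beam splitters and phase shifters are modelled by linear quantum stochastic differential equations involving only annihilation operators; see [1], [2]. Modes that are much faster than the others are usually removed by a singular perturbation approximation [3], known in physics as adiabatic elimination. Its convergence is treated in [4], [5]. The preservation of physical realizability under this and other reduction methods is treated in [6]–[8].

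Petersen [6] considered passive systems that have a nonsingular fast block and are physically realizable for all $\epsilon>0$. He proved that the reduced system has a unitary frequency response and has its poles in the closed left half plane. When the perturbation comes from a scaling of the Hamiltonian and coupling operators, he showed that the reduced system is physically realizable. He also gave a four-mode system which is minimal and Hurwitz for every $\epsilon>0$, but whose reduction is neither.

In that example the slow poles have real part $-\epsilon^2/2+O(\epsilon^3)$, so a second-order correction restores the lost damping. One might therefore hope to obtain Hurwitz and minimal reduced models in general by keeping a few more powers of $\epsilon$. We determine how many are needed.

Our main result is a construction. For any numbers $n$ of slow modes and $r$ of fast modes, there is a single-channel system of Hamiltonian form, minimal and Hurwitz for all $\epsilon>0$, in which the damping of one mode first appears at order $\epsilon^{2nr}$. The exponent is thus quadratic in the number of modes. It is the largest possible for any system that has a nonsingular fast block and is Hurwitz for small $\epsilon$.

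For such systems of Hamiltonian form with a Hurwitz fast block, we obtain a complete classification. Let $\nu$ be the number of independent fast modes not directly coupled to the fields. The slow decay rates can have orders $\epsilon^{\kappa_1},\dots,\epsilon^{\kappa_n}$ if and only if the $\kappa_j$ are nonnegative even integers with sum at most $2n(\nu+1)$. Moreover, $n(\nu+1)$ is the least order of accuracy in the reduced Hamiltonian and coupling matrices that guarantees a minimal and Hurwitz model.

The closest earlier work concerns rational inner functions of two variables. There the counterpart of our exponent is the *contact order* of Bickel, Pascoe and Sola [9]. Contact orders are even, and Bézout's theorem bounds them by $2nr$ in bidegree $(n,r)$; see [9]–[11]. Our general upper bound is a matrix version of that count, and our proof of evenness follows Knese [10]. Pascoe [12] constructed functions with any even contact order, and Sola [13] obtained order $2n$ in bidegree $(n,1)$. Further examples of degree one in the second variable appear in [14]. We know of no earlier construction attaining $2nr$ for general $n$ and $r$, nor of the bound involving $\nu$. Our construction shows that the Bézout bound on contact order is attained in every bidegree with $n,r\ge1$.

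Section II recalls the class of systems and Section III states the results. Section IV gives an explicit four-mode system with exponent eight, and Section V concludes. The proofs are collected in the Appendix.

## II. A Class of Passive Linear Quantum Systems

Let $a$ be a vector of linear combinations of annihilation operators, and let $u$ and $y$ be input and output fields with the same number of channels. The systems of interest have the form
$$da=Fa\,dt+G\,du,\qquad dy=Ha\,dt+K\,du. \tag{1}$$
Such a system is *Hurwitz* if all eigenvalues of $F$ have negative real part. It is *minimal* if it is controllable and observable.

**Definition 1** (See [1], [6].) The system (1) is *physically realizable* if there are matrices $\Theta=\Theta^\dagger>0$, $M=M^\dagger$, $\Lambda$ and a unitary $S$ such that
$$F=-\Theta\left(iM+\tfrac12\Lambda^\dagger\Lambda\right),\quad G=-\Theta\Lambda^\dagger S,\quad H=\Lambda,\quad K=S. \tag{2}$$
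We call $M$ the Hamiltonian matrix and $\Lambda$ the coupling matrix.

**Lemma 1** (See [2].) A physically realizable system has its poles in the closed left half plane, and the following are equivalent:

1. It is Hurwitz.
2. It is observable.
3. It is minimal.
4. No eigenvector $\psi$ of $\Theta M$ satisfies $\Lambda\psi=0$.

Indeed, $F\psi=\lambda\psi$ gives $2\operatorname{Re}\lambda\;\psi^\dagger\Theta^{-1}\psi=-\|\Lambda\psi\|^2$, and $\psi^\dagger F=\lambda\psi^\dagger$ gives $2\operatorname{Re}\lambda\;\psi^\dagger\Theta\psi=-\|G^\dagger\psi\|^2$.

## III. Decay Exponents of Singularly Perturbed Systems

### A. General Perturbations

Let $n,r\ge1$ and $E_\epsilon=\operatorname{diag}(I_n,\epsilon I_r)$. A singularly perturbed system has the form
$$E_\epsilon\,da=Fa\,dt+G\,du,\quad dy=Ha\,dt+K\,du,\quad F=\begin{bmatrix}F_{11}&F_{12}\\F_{21}&F_{22}\end{bmatrix}, \tag{3}$$
where $F,G,H,K$ are constant. Its state matrix is $F_\epsilon=E_\epsilon^{-1}F$.

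Suppose that the fast block $F_{22}$ is nonsingular. As in [3], the equation
$$F_{21}+F_{22}L=\epsilon L(F_{11}+F_{12}L)$$
has an analytic solution $L(\epsilon)$ near zero with $L(0)=-F_{22}^{-1}F_{21}$. Put
$$\Psi=\begin{bmatrix}I\\L\end{bmatrix},\qquad A=F_{11}+F_{12}L,\qquad\text{so that}\qquad F\Psi=E_\epsilon\Psi A. \tag{4}$$
The matrix $A(\epsilon)$ governs the exact slow dynamics. Its value $A(0)=F_0=F_{11}-F_{12}F_{22}^{-1}F_{21}$ is the reduced state matrix of [6].

The eigenvalues $\lambda_1(\epsilon),\dots,\lambda_n(\epsilon)$ of $A(\epsilon)$ are the *slow poles*. The other $r$ eigenvalues of $F_\epsilon$ are those of $\epsilon^{-1}F_{22}-LF_{12}$, and are the *fast poles*.

The slow poles are given by convergent Puiseux series. Hence, if $F_\epsilon$ is Hurwitz for small $\epsilon>0$,
$$-\operatorname{Re}\lambda_j(\epsilon)=c_j\,\epsilon^{\kappa_j}(1+o(1))\qquad(\epsilon\downarrow0), \tag{5}$$
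with $c_j>0$ and rational $\kappa_j\ge0$.

**Definition 2.** The numbers $\kappa_1,\dots,\kappa_n$ are the *decay exponents* of (3). For an integer $q\ge0$, an *approximation of order $q$* is a matrix function $\hat A(\epsilon)=A(\epsilon)+O(\epsilon^{q+1})$.

Thus $F_0$ is an approximation of order zero. It fails to be Hurwitz exactly when some decay exponent is positive.

**Theorem 1.** Suppose that $F_{22}$ is nonsingular and $F_\epsilon$ is Hurwitz for all small $\epsilon>0$. Then
$$\kappa_1+\dots+\kappa_n\le 2nr,$$
and every approximation of order $2nr$ is Hurwitz for all small $\epsilon>0$.

This theorem does not use physical realizability. We shall see that assuming it does not improve either conclusion.

### B. Perturbations of Hamiltonian Form

We say that (3) has *Hamiltonian form* if
$$F=-iM-\tfrac12\Lambda^\dagger\Lambda,\quad G=-\Lambda^\dagger S,\quad H=\Lambda=[\Lambda_1\ \ \Lambda_2],\quad K=S, \tag{6}$$
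where $M$ is Hermitian, $S$ is unitary and $\Lambda_2$ has $r$ columns. This is the special class of [6, Section III-B]. Its members are physically realizable for all $\epsilon>0$, with $\Theta=E_\epsilon^{-1}$. Define
$$\nu=\dim\ker\Lambda_2 .$$
If $F_{22}$ is Hurwitz, then $\Lambda_2\neq0$ and so $\nu\le r-1$.

For small real $\epsilon$ of either sign, $Q=\Psi^\dagger E_\epsilon\Psi=I+\epsilon L^\dagger L$ is positive definite. Put $W=\Psi Q^{-1/2}$. Equation (4) gives $\Psi^\dagger F\Psi=QA$, and therefore
$$\tilde A:=Q^{1/2}AQ^{-1/2}=-i\tilde M-\tfrac12\tilde\Lambda^\dagger\tilde\Lambda,\qquad \tilde M=W^\dagger MW,\quad\tilde\Lambda=\Lambda W. \tag{7}$$

**Definition 3.** A *physical approximation of order $q$* is a family of systems (1), (2) with $\Theta=I$, Hamiltonian matrix $\tilde M(\epsilon)+O(\epsilon^{q+1})$ and coupling matrix $\tilde\Lambda(\epsilon)+O(\epsilon^{q+1})$.

The scattering matrix is left free because it affects neither stability nor minimality. The Taylor polynomials of $\tilde M$ and $\tilde\Lambda$ give physical approximations of every order. The reduced system of [6] is one of order zero.

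**Theorem 2.** Suppose that (3) has Hamiltonian form, $F_{22}$ is nonsingular, and $F_\epsilon$ is Hurwitz for all small $\epsilon>0$. Then $\kappa_j=2k_j$, where the $k_j$ are nonnegative integers with
$$k_1+\dots+k_n\le n(\nu+1). \tag{8}$$
Moreover, every physical approximation of order $n(\nu+1)$ is minimal and Hurwitz for all small $\epsilon>0$.

Our main result is that there are no other restrictions on the exponents.

**Theorem 3.** Let $n,r\ge1$ and $0\le\nu\le r-1$, and let $k_1,\dots,k_n$ be nonnegative integers satisfying (8). There is a system of Hamiltonian form with $r-\nu$ channels, real $M$ and $\Lambda$, $S=I$ and $\dim\ker\Lambda_2=\nu$, such that:

1. $F_{22}$ is Hurwitz.
2. The system is minimal and Hurwitz for every $\epsilon>0$.
3. Its decay exponents are $2k_1,\dots,2k_n$.
4. Every imaginary eigenvalue of $F_0$ is simple.

In particular, some single-channel system of this kind has a decay exponent equal to $2nr$.

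When $\Lambda_2$ has full column rank, the largest exponent is only $2n$. The quadratic growth is caused by fast modes that are damped indirectly.

The idea of the construction is as follows. A closed system of $n$ slow modes and one fast mode oscillates at frequency $x$ when $\epsilon x=g(x)$, where $g$ is rational of degree $n$. Each further fast mode, attached weakly, resonates at $n$ values of $x$. It therefore adds $n$ free parameters to the amplitude radiated into the channel. The resulting $nr$ parameters cancel this amplitude to order $nr$, and the decay rate is proportional to its square.

### C. Consequences

**Corollary 1.** For all $n,r\ge1$, the order $2nr$ in Theorem 1 cannot be lowered. For all $0\le\nu\le r-1$, the order $n(\nu+1)$ in Theorem 2 cannot be lowered. Both statements remain true for systems of Hamiltonian form that have $F_{22}$ Hurwitz and are minimal and Hurwitz for every $\epsilon>0$.

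The corollary concerns what a given accuracy guarantees. A particular approximation of lower order may still happen to be Hurwitz.

A rational function $\phi(z_1,z_2)$ is *inner* if it is analytic on the bidisk $\mathbb D^2$ and has modulus one almost everywhere on the torus. For $|z_2|=1$, consider the distance from the zeros of $\phi(\cdot,z_2)$ to the unit circle. The *$z_1$-contact order* $K_1$ is the largest order to which this distance vanishes as $z_2$ approaches a point of the circle. By [9, Theorem 4.1], for $1\le p<\infty$ we have $\partial\phi/\partial z_1\in H^p(\mathbb D^2)$ if and only if $K_1(p-1)<1$.

**Corollary 2.** For all $n,r\ge1$, the largest $z_1$-contact order of a rational inner function of bidegree $(n,r)$ is $2nr$. Hence, for $1\le p<\infty$, all such functions satisfy $\partial\phi/\partial z_1\in H^p(\mathbb D^2)$ if and only if $p<1+1/(2nr)$.

## IV. Illustrative Example

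Consider a chain of two slow and two fast cavity modes, all coupled to one field. Take $S=1$ and
$$M=\begin{bmatrix}0&1&0&0\\1&0&1&0\\0&1&0&1\\0&0&1&0\end{bmatrix},\qquad \Lambda=\begin{bmatrix}8&-7&4&1\end{bmatrix}.$$
The row $[4\ \ 1]$ annihilates neither eigenvector of the fast block of $M$, so $F_{22}$ is Hurwitz. The observability matrix of $(E_\epsilon^{-1}M,\Lambda)$ has determinant $225/\epsilon$. By Lemma 1, the system is minimal and Hurwitz for every $\epsilon>0$.

With $\tau=\epsilon x$, we have
$$\det(xE_\epsilon-M)=(x^2-1)(\tau^2-1)-x\tau .$$
On the branch of zeros through $(x,\tau)=(1,0)$,
$$\frac1x=1+\frac\tau2+\frac{\tau^2}8+\frac{\tau^3}2+\frac{31\tau^4}{128}+O(\tau^5).$$
A null vector on this branch is $\psi=\big[\tfrac1x,\ 1,\ \tfrac{\tau}{\tau^2-1},\ \tfrac1{\tau^2-1}\big]^T$. Thus
$$\Lambda\psi=\frac8x-7+\frac{4\tau+1}{\tau^2-1}=\frac{15}{16}\tau^4+O(\tau^5).$$

We now apply formula (11) of the Appendix with $t=\epsilon$. Here $\gamma=-1$, $p_1=-2$ and $b(x,0)=8(x-1)(x-15)$, so that $b_1=-112$. The slow pole tending to $-i$ therefore satisfies
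$$\operatorname{Re}\lambda_1(\epsilon)=-\frac{45}{160768}\,\epsilon^8+O(\epsilon^9).$$
The other slow pole tends to $-(64+239i)/17$. This system has the same numbers of slow and fast modes as the example in [6], and it attains the maximal exponent $2nr=8$.

## V. Conclusions

The damping that a singular perturbation approximation misses can be as small as order $\epsilon^{2nr}$, even for single-channel systems of Hamiltonian form. It cannot be smaller when the fast block is nonsingular and the system is Hurwitz for small $\epsilon$. For Hamiltonian form with a Hurwitz fast block, we have found all lists of decay exponents and the exact accuracy that guarantees a minimal and Hurwitz physical model.

The extremal systems are finely tuned, so these are worst-case results. Outside Hamiltonian form we have the sharp bound on the sum of the exponents, but we have not classified the individual exponents.

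## Appendix

### Proof of Theorem 1

For a square matrix $X$ with eigenvalues $\mu_j$ and entrywise conjugate $\bar X$, put
$$\Delta(X)=\det(X\otimes I+I\otimes\bar X)=\prod_{j,l}(\mu_j+\bar\mu_l).$$
For real $\epsilon\ne0$, define
$$P(\epsilon)=\epsilon^{r^2+2nr}\Delta(F_\epsilon). \tag{9}$$
The matrix $F_\epsilon\otimes I+I\otimes\bar F_\epsilon$ has $n^2$ constant rows, $2nr$ rows affine in $1/\epsilon$, and $r^2$ rows equal to $1/\epsilon$ times a constant row. Multiplying the rows of the last two kinds by $\epsilon$ shows that $P$ is a polynomial of degree at most $2nr$.

In the product for $\Delta(F_\epsilon)$, exactly $r^2+2nr$ factors involve a fast pole, and each is $O(1/\epsilon)$. The other factors are bounded. Hence, for small $\epsilon>0$,
$$|P(\epsilon)|\le C\,|\Delta(A(\epsilon))|\le C'\prod_{j=1}^n|\operatorname{Re}\lambda_j(\epsilon)|. \tag{10}$$
Since $F_\epsilon$ is Hurwitz, $P$ is not identically zero. So $|P(\epsilon)|\ge c\,\epsilon^{2nr}$ for some $c>0$ and all small $\epsilon>0$. This gives $\sum_j\kappa_j\le2nr$.

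Now let $\hat A=A+O(\epsilon^{2nr+1})$. The function $\Delta$ is Lipschitz on bounded sets, and $|\Delta(A)|\ge(c/C)\epsilon^{2nr}$. For small $\epsilon$, it follows that $\Delta$ has no zero on the segment from $A$ to $\hat A$. No eigenvalue meets the imaginary axis along this segment, so $\hat A$ is Hurwitz. $\square$

### Proof of Theorem 2

We begin with an algebraic count. Let $R=\mathbb C[s,z]$.

**Lemma 2.** Let $F'$ be a constant square matrix of size $n+\nu$. Let $\mathcal L$ be the $R$-module with generators $\xi_1,\dots,\xi_n,\eta_1,\dots,\eta_\nu$ and relations
$$\big(\operatorname{diag}(sI_n,zI_\nu)-F'\big)\begin{bmatrix}\xi\\\eta\end{bmatrix}=0.$$
Let $\mathcal G$ be the submodule generated by elements $g_1,\dots,g_J$ of the complex span of the $\xi_l$, $z\xi_l$ and $\eta_l$. If $\mathcal L/\mathcal G$ has finite dimension over $\mathbb C$, then that dimension is at most $n(\nu+1)$.

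*Proof.* Let $\theta$ be the determinant of the relation matrix. It annihilates $\mathcal L$, and has degree $n$ in $s$ and degree $\nu$ in $z$. Let $\mathcal G_j$ be generated by $g_1,\dots,g_j$, and write $\mathcal G_j/\mathcal G_{j-1}\cong R/I_j$. Let $\theta_j$ be the greatest common divisor of the nonzero ideal $I_j$, and let $(n_j,\nu_j)$ be its bidegree.

For an irreducible polynomial $\pi$, localize at the prime ideal $(\pi)$ to obtain a discrete valuation ring. The module $\mathcal L/\mathcal G$ is annihilated by a nonzero polynomial in $s$ alone and by one in $z$ alone, so its localization vanishes. By the Smith form, the localization of $\mathcal L$ has length $\operatorname{ord}_\pi\theta$. That of $R/I_j$ has length $\operatorname{ord}_\pi\theta_j$. Lengths add, so $\theta$ is a constant multiple of $\prod_j\theta_j$. Therefore $\sum_j n_j=n$ and $\sum_j\nu_j=\nu$.

Let $\mathcal P_t$ be the space of polynomials of degree at most $t$ in each variable. Let $\mathcal L_t$ be the span of the $z^b\xi_l$ with $b\le t+1$ and the $s^a\eta_l$ with $a\le t$. Then
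$$\dim\mathcal L_t\le(n+\nu)(t+1)+n.$$
Using the relations and induction on $a+b$, we see that $s^az^b\xi_l$ and $s^az^b\eta_l$ lie in $\mathcal L_t$ whenever $a\le t$ and $b\le t+1$. Thus the spaces $\mathcal L_t$ exhaust $\mathcal L$, and $\mathcal P_tg_j\subset\mathcal L_t$.

The image of $\mathcal P_tg_j$ in $\mathcal G_j/\mathcal G_{j-1}$ is isomorphic to $\mathcal P_t/(\mathcal P_t\cap I_j)$, and $I_j\subset\theta_jR$. For large $t$ it follows that
$$\begin{aligned}\dim(\mathcal G\cap\mathcal L_t)&\ge\sum_j\big[(t+1)^2-(t+1-n_j)(t+1-\nu_j)\big]\\&=(n+\nu)(t+1)-\sum_jn_j\nu_j\\&\ge(n+\nu)(t+1)-n\nu .\end{aligned}$$
Hence the image of $\mathcal L_t$ in $\mathcal L/\mathcal G$ has dimension at most $n+n\nu$ for all large $t$. $\square$

*Step 1: The exponents are even integers.* This step uses the Puiseux argument of [10, Appendix C]. Write $\lambda_j(\epsilon)=\varphi(\epsilon^{1/e})$, where $e$ is a positive integer and $\varphi(t)=\sum_l\varphi_lt^l$ converges near zero. By the identity theorem, $\varphi(t)$ is an eigenvalue of $A(t^e)$ for all small complex $t$. By (7), $\operatorname{Re}\varphi(t)\le0$ whenever $t^e$ is real and small.

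Subtract from $\varphi$ the terms $i(\operatorname{Im}\varphi_l)t^l$ with $e\mid l$. This does not change $\operatorname{Re}\varphi(t)$ when $t^e$ is real. Let $ct^l$ be the first nonzero term that remains. It exists because $\operatorname{Re}\lambda_j<0$, and $c$ is real if $e\mid l$.

Put $\zeta=\exp(i\pi l/e)$. Letting $t\to0$ along the rays on which $t^e$ is real gives $\operatorname{Re}(c\zeta^m)\le0$ for every integer $m$. If $\zeta\ne1$, these numbers sum to zero over a period, so they all vanish. Then $c$ is imaginary and $\zeta$ is real. This forces $e\mid l$ and hence $c=0$, a contradiction.

Therefore $\zeta=1$, $c<0$, and $\kappa_j=l/e$ is an even integer $2k_j$.

*Step 2: Comparison with the observability matrix.* Let $\Gamma(\epsilon)$ have block rows $\Lambda\Psi A^l$ for $0\le l<n$. The observability matrix of $(\tilde A,\tilde\Lambda)$ is $\Gamma Q^{-1/2}$. By Lemma 1 it has full column rank for small $\epsilon>0$. Let $\mu<\infty$ be the least order of vanishing at zero of an $n\times n$ minor of $\Gamma$.

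For each small $\epsilon>0$, choose a unitary $U$ such that $T=U^\dagger\tilde AU$ is upper triangular with diagonal $\lambda_1,\dots,\lambda_n$. Let $v_j$ be the $j$th column of $\tilde\Lambda U$. The identity $\tilde A+\tilde A^\dagger=-\tilde\Lambda^\dagger\tilde\Lambda$ gives
$$\|v_j\|^2=-2\operatorname{Re}\lambda_j,\qquad T_{lj}=-v_l^\dagger v_j\quad(l<j).$$
Thus $v_j=O(\epsilon^{k_j})$ and $Te_j=\lambda_je_j+O(\epsilon^{k_j})$, where $e_j$ is the $j$th unit vector. It follows that the $j$th column of $\Gamma Q^{-1/2}U$ is $O(\epsilon^{k_j})$. Since $|\det(Q^{-1/2}U)|\to1$, we obtain $\sum_jk_j\le\mu$.

*Step 3: A module of dimension at least $\mu$.* Let $\mathcal M$ be the quotient of $R^{1\times(n+r)}$ by the submodule generated by the rows of
$$Z(s,z)=\begin{bmatrix}\operatorname{diag}(sI_n,zI_r)-F\\ \Lambda\end{bmatrix}.$$
Let $\mathbb C\{\epsilon\}$ be the ring of convergent power series, and let $V$ be the quotient of $\mathbb C\{\epsilon\}^{1\times n}$ by the row module of $\Gamma$. By the Smith form, $\dim V=\mu$ and $\epsilon$ acts nilpotently on $V$.

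By the Cayley–Hamilton theorem, right multiplication by $A$ is well defined on $V$. Make $V$ an $R$-module by letting $s$ act as $A$ and $z$ as $\epsilon A$. Since $\det F_{22}\det F_0=\det F\ne0$, the action of $s$ is invertible. Its inverse is a polynomial in $s$, so multiplication by $\epsilon=zs^{-1}$ is the action of an element of $R$. Hence the unit rows generate $V$ over $R$.

Map the $j$th unit row of $R^{1\times(n+r)}$ to the class of the $j$th row of $\Psi$. The resulting homomorphism is onto, because the top block of $\Psi$ is $I$. It annihilates the rows of $Z$, by (4) and the definition of $\Gamma$. Thus $\mu\le\dim\mathcal M$.

*Step 4: The bound on $\dim\mathcal M$.* The support of $\mathcal M$ is the algebraic set on which $Z$ loses column rank. Suppose that it contains an irreducible curve $\pi=0$. Then $\pi$ divides $\det(\operatorname{diag}(sI,zI)-F)$, whose homogeneous part of highest degree is $s^nz^r$. The highest homogeneous part of $\pi$ is therefore a monomial.

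Consequently $\pi(s,\epsilon s)$ is a nonconstant polynomial in $s$ for every $\epsilon>0$. A root gives an eigenvector of $F_\epsilon$ annihilated by $\Lambda$, which contradicts Lemma 1 for small $\epsilon$. So the support is finite, and $\mathcal M$ has finite dimension.

After a unitary change of the fast coordinates, we have $\Lambda_2=[0\ \ \Lambda']$ with $\Lambda'$ of full column rank $r-\nu$. Split the generators of $\mathcal M$ accordingly into $\xi$, $\eta$ and $\eta'$, of sizes $n$, $\nu$ and $r-\nu$. The relations $\Lambda_1\xi+\Lambda'\eta'=0$ express $\eta'$ as a constant matrix times $\xi$, and may also impose constant relations on $\xi$.

Eliminate $\eta'$. The first $n+\nu$ rows of $Z$ become the defining relations of Lemma 2 for some $F'$. All remaining relations lie in the span of the $\xi_l$, $z\xi_l$ and $\eta_l$. Hence
$$\sum_jk_j\le\mu\le\dim\mathcal M\le n(\nu+1).$$

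Finally, the observability matrix of a physical approximation of order $n(\nu+1)$ differs from $\Gamma Q^{-1/2}$ by $O(\epsilon^{\mu+1})$. One of its $n\times n$ minors is therefore nonzero for small $\epsilon>0$. By Lemma 1, the approximation is minimal and Hurwitz. $\square$

### Proof of Theorem 3

The next lemma states that a radiated amplitude of order $k$ produces damping of order $2k$. This principle is familiar from the theory of bound states in the continuum; see [15].

**Lemma 3.** Let $B(x,t)$ be a real symmetric polynomial matrix and $\Lambda$ a real row vector. Put
$$p=\det B,\qquad\chi=\det\left(B+\tfrac i2\Lambda^T\Lambda\right).$$
Let $t_*$ be real, and let $x_*$ be a simple real zero of $p(\cdot,t_*)$ with analytic continuation $X(t)$. Let $\psi(t)\neq0$ be a real analytic null vector of $B(X(t),t)$ with real entries. Suppose that $\Lambda\psi(t)$ vanishes at $t_*$ to exact order $k\ge1$.

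Then $x_*$ is a simple zero of $\chi(\cdot,t_*)$. For its continuation $x(t)$ and real $t$, the function $\operatorname{Im}x(t)$ vanishes at $t_*$ to exact order $2k$.

*Proof.* We have $\chi=p+\frac i2b$ with $b=\Lambda(\operatorname{adj}B)\Lambda^T$. Since the zero is simple, $\operatorname{adj}B(X(t),t)=\gamma(t)\psi\psi^T$ with $\gamma$ real and nonzero. Write
$$p=(x-X)p_1,\qquad b=\gamma(\Lambda\psi)^2+(x-X)b_1 .$$
Here $p_1$ and $b_1$ are analytic and real at real points, and $p_1(x_*,t_*)\ne0$. Then
$$\chi=(x-X)\left(p_1+\tfrac i2b_1\right)+\tfrac i2\gamma(\Lambda\psi)^2 .$$
So $x_*$ is a simple zero of $\chi(\cdot,t_*)$. Solving $\chi=0$ for $x-X$ gives
$$\operatorname{Im}x(t)=-\left(\frac{2\gamma p_1}{4p_1^2+b_1^2}\bigg|_{(x_*,t_*)}+O(t-t_*)\right)(\Lambda\psi(t))^2. \tag{11}$$
This proves the lemma. $\square$

It suffices to prove the theorem for $\nu=r-1$, with one channel. For smaller $\nu$, take the single-channel system with $\nu+1$ fast modes and replace $M,\Lambda$ by $M\oplus0$ and $\Lambda\oplus I_{r-\nu-1}$. This only adds decoupled fast modes with poles $-1/(2\epsilon)$.

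*Step 1: A family of systems.* Put
$$\alpha(x)=\prod_{j=1}^n(x-2j),\qquad\beta(x)=\prod_{j=1}^n(x-2j+1),\qquad g=\beta/\alpha .$$
The zeros of $\alpha$ and $\beta$ interlace, and the residues of $g$ are positive. Hence
$$g(x)=1+w^T(xI-D)^{-1}w,\qquad D=\operatorname{diag}(2,4,\dots,2n),$$
for a real vector $w$ with no zero entries.

For $1\le j\le n$, put $x_j=2j-1$ and $\epsilon_j=0$. Choose $x_0\in(1,2)$ at which $g(x)/x$ has nonzero derivative, and put
$$\epsilon_0=g(x_0)/x_0<0,\qquad k_0=nr-(k_1+\dots+k_n)\ge0 .$$
For each $0\le j\le n$, the function $g(x)/x$ takes the value $\epsilon_j$ at $x_j$, with nonzero derivative. The index $j=0$ will place the unused zeros of the polynomial (9) at a negative value of $\epsilon$.

For real $\delta$ and $h=(h_1,\dots,h_r)\in(\mathbb R^n)^r$, define $\Lambda$ and the symmetric matrix $M$ by
$$\begin{gathered}M_{11}=D,\qquad M_{12}=[\,w\ \ \delta h_2\ \cdots\ \delta h_r\,],\qquad M_{22}=\operatorname{diag}(1,2,\dots,r),\\ \Lambda_1=\delta h_1^T,\qquad\Lambda_2=[\,\delta\ \ 1\ \cdots\ 1\,].\end{gathered}$$
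If $\delta\ne0$, then $\Lambda_2$ annihilates no eigenvector of $M_{22}$. So $F_{22}$ is Hurwitz by Lemma 1.

*Step 2: The radiated amplitude.* Let $(x,\epsilon)$ be near $(x_j,\epsilon_j)$, let $h$ lie in a bounded set, and let $\delta$ be small. Since $\epsilon_jx_j\le0$ and $\alpha(x_j)\neq0$, the following expressions are analytic:
$$v=\Big(xI-D-\delta^2\sum_{l=2}^r\frac{h_lh_l^T}{\epsilon x-l}\Big)^{-1}w,\qquad \psi=\Big[v^T,\ 1,\ \frac{\delta h_2^Tv}{\epsilon x-2},\ \dots,\ \frac{\delta h_r^Tv}{\epsilon x-r}\Big]^T.$$
All entries of $(xE_\epsilon-M)\psi$ vanish except entry $n+1$, which equals
$$\sigma=\epsilon x-1-w^Tv.$$
Taking Schur complements shows that $\det(xE_\epsilon-M)$ is $\sigma$ times a nonvanishing factor. Also,
$$\Lambda\psi=\delta f,\qquad f=1+h_1^Tv+\sum_{l=2}^r\frac{h_l^Tv}{\epsilon x-l}.$$

At $\delta=0$ we have $\sigma=x(\epsilon-g(x)/x)$. By the implicit function theorem, $\sigma$ has a simple real analytic zero $x=X_j(\epsilon,\delta,h)$ near $x_j$. At $\delta=0$, this zero is the local inverse of $g(x)/x$ and does not depend on $h$.

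Let $f_j(\epsilon,\delta,h)$ be the value of $f$ at $x=X_j$. We impose the $nr$ real equations
$$\frac{\partial^m f_j}{\partial\epsilon^m}(\epsilon_j,\delta,h)=0,\qquad 0\le m<k_j,\quad0\le j\le n, \tag{12}$$
on the $nr$ entries of $h$.

*Step 3: Solution of (12).* At $\delta=0$ we have $\epsilon x=g(x)$ along each $X_j$. Thus $f_j=f^0\circ X_j$, where
$$f^0=1+\frac{\rho_1}{\alpha}+\sum_{l=2}^r\frac{\rho_l}{\beta-l\alpha},\qquad\rho_l(x)=\alpha(x)\,h_l^T(xI-D)^{-1}w .$$
As $w$ has no zero entries, $h_l\mapsto\rho_l$ is a linear bijection onto the real polynomials of degree less than $n$.

The polynomials $\alpha,\beta-2\alpha,\dots,\beta-r\alpha$ have degree $n$ and are pairwise coprime. None vanishes at any $x_j$, because $\alpha(x_j)\ne0$ and $g(x_j)\le0$. Let $\Omega$ be their product, normalized to be monic. By partial fractions, $h\mapsto\Omega f^0$ is an affine bijection onto the monic real polynomials of degree $nr$.

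At $\delta=0$, the equations (12) are therefore affine in $h$, and they are equivalent to
$$\Omega(x) f^0(x)=\prod_{j=0}^n(x-x_j)^{k_j}.$$
They have exactly one solution $h^0$, so their Jacobian with respect to $h$ is nonsingular. The implicit function theorem gives a solution $h(\delta)$ of (12) for small $\delta$, with $h(0)=h^0$.

At $\delta=0$, the derivative of $f_j$ of order $k_j$ is nonzero at $\epsilon_j$, and this persists for small $\delta$. Fix a small $\delta>0$, set $h=h(\delta)$, and suppress both from the notation. Then $f_j$ vanishes at $\epsilon_j$ to exact order $k_j$, and $X_1(0),\dots,X_n(0)$ are distinct and nonzero.

*Step 4: Stability for small $\epsilon$.* The fast poles have negative real part for small $\epsilon>0$, since $F_{22}$ is Hurwitz. An imaginary slow pole $-ix$ would give a nonzero null vector of $xE_\epsilon-M$ annihilated by $\Lambda$, with $x$ in a bounded set independent of $\epsilon$.

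The polynomial $\det(xE_0-M)$ has degree $n$, so its zeros are exactly $X_1(0),\dots,X_n(0)$. For small $\epsilon$, we would therefore have $x=X_j(\epsilon)$ for some $j\ge1$. The null space is then spanned by $\psi$, and $\Lambda\psi=\delta f_j(\epsilon)\ne0$.

Hence $F_\epsilon$ is Hurwitz for small $\epsilon>0$. In particular, the polynomial $P$ in (9) is not identically zero.

*Step 5: The exponents, and stability for all $\epsilon$.* The poles are the numbers $-ix$ for which
$$\det\left(xE_\epsilon-M+\tfrac i2\Lambda^T\Lambda\right)=0,$$
and $\operatorname{Re}(-ix)=\operatorname{Im}x$. Apply Lemma 3 with $t=\epsilon$ and $B=xE_\epsilon-M$.

For each $j\ge1$ with $k_j\ge1$, we obtain a slow pole with decay exponent $2k_j$. These poles tend to the distinct simple eigenvalues $-iX_j(0)$ of $F_0$. By (10), the order of $P$ at zero is at least the sum of all decay exponents, and hence at least $2(k_1+\dots+k_n)$.

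If $k_0\ge1$, Lemma 3 also gives an eigenvalue of $F_\epsilon$ whose real part is $O((\epsilon-\epsilon_0)^{2k_0})$ for real $\epsilon$ near $\epsilon_0$. Twice this real part is one of the factors of $\Delta(F_\epsilon)$, and the other factors are bounded. So $P$ vanishes at $\epsilon_0$ to order at least $2k_0$.

Since $\deg P\le2nr$, we conclude that
$$P(\epsilon)=c\,\epsilon^{2(k_1+\dots+k_n)}(\epsilon-\epsilon_0)^{2k_0},\qquad c\ne0.$$
All remaining decay exponents are therefore zero, which proves statements 3 and 4. Moreover, $P$ has no positive zero, so $F_\epsilon$ has no imaginary eigenvalue for any $\epsilon>0$. Statement 2 follows from Lemma 1. $\square$

### Proof of Corollary 1

Put $d=n(\nu+1)$, and take the system of Theorem 3 with $(k_1,\dots,k_n)=(d,0,\dots,0)$.

For the first statement, let $\nu=r-1$. With $c_1$ as in (5), the matrix $A+2c_1\epsilon^{2nr}I$ is an approximation of order $2nr-1$. It has an eigenvalue with positive real part for all small $\epsilon>0$.

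For the second statement, let $v(\epsilon)$ be a unit eigenvector of $\tilde A$ for $\lambda_1$, and put $\Pi=vv^\dagger$. By (7),
$$\|\tilde\Lambda v\|^2=-2\operatorname{Re}\lambda_1=O(\epsilon^{2d}),\qquad\tilde Mv=i\lambda_1v+O(\epsilon^d).$$
Hence the matrices
$$\hat M=\Pi\tilde M\Pi+(I-\Pi)\tilde M(I-\Pi),\qquad\hat\Lambda=\tilde\Lambda(I-\Pi)$$
define a physical approximation of order $d-1$. The vector $v$ is an eigenvector of $\hat M$ annihilated by $\hat\Lambda$. By Lemma 1, this approximation is neither minimal nor Hurwitz. $\square$

### Proof of Corollary 2

The upper bound is the Bézout count of [9], [10]. The resultant in $z_1$ of the coprime numerator and denominator is a nonzero polynomial in $z_2$ of degree at most $2nr$. For $|z_2|=1$, the zeros and poles in $z_1$ are reflections of each other in the circle. So the resultant has a zero of order at least $K_1$.

For attainment, take the single-channel system of Theorem 3 with $k_1=nr$, and put
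$$B(x,t)=\operatorname{diag}(xI_n,tI_r)-M,\qquad\chi=\det\left(B+\tfrac i2\Lambda^T\Lambda\right).$$
The polynomial $\chi$ has bidegree $(n,r)$. It has no zeros with $\operatorname{Im}x>0$ and $\operatorname{Im}t>0$, since the matrix then has positive definite imaginary part.

Let $\bar\chi$ be the polynomial with conjugate coefficients. A nonconstant common factor of $\chi$ and $\bar\chi$ would have a monomial as its highest homogeneous part, and so would vanish at some point $(x,x)$. Both $-ix$ and $-i\bar x$ would then be poles at $\epsilon=1$, contradicting the Hurwitz property. Thus $\bar\chi/\chi$, composed with a Möbius map in each variable, is a rational inner function of bidegree $(n,r)$.

Since $X_1(0)\ne0$, the quantity $t=\epsilon X_1(\epsilon)$ is a local parameter along the branch $X_1$. The amplitude $\Lambda\psi$ vanishes to exact order $nr$ in $t$. By Lemma 3, for small real $t$ the polynomial $\bar\chi(\cdot,t)$ has a zero near $X_1(0)$ whose distance from the real axis has exact order $t^{2nr}$. Möbius maps preserve this order, so $K_1=2nr$.

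The statement about $H^p$ follows from [9, Theorem 4.1]. $\square$
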